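\documentclass[10pt]{article}
\usepackage[margin=2.8cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{remark}
\newtheorem{remark}{Remark}[section]
\numberwithin{equation}{section}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\TT}{\mathbb{T}}
\newcommand{\M}{\mathcal{M}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\dd}{\,\mathrm{d}}

\title{An elementary proof of the optimality conditions for discrete
stationary Mean Field Games with local couplings}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider the upwind finite difference scheme for stationary Mean Field
Games with a local coupling and a power Hamiltonian, with or without an upper
bound on the density. Brice\~no-Arias, Kalise and Silva proved that this
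scheme is the optimality system of a nonsmooth minimization problem, for every
viscosity $\nu\geq0$ and without monotonicity of the coupling. We give a short
proof of their theorem which uses no convex analysis, no constraint
qualification and no multiplier rule. If $\nu=0$, the optimal flux vanishes.
If $\nu>0$, cancelling opposite fluxes removes the sign constraints and leaves
a differentiable cost, so that the value function is given by linear algebra.
In both cases the other multipliers are defined by explicit formulas.
\end{abstract}

\section{Introduction}

Mean Field Games (MFG), due to Lasry and Lions \cite{LL} and to Huang,
Malham\'e and Caines \cite{HMC}, describe equilibria in large populations of
small agents. Let $\nu\geq0$, let $q,q'>1$ be conjugate exponents, and let
$f\colon\TT^2\times[0,+\infty[\,\to\RR$ be continuous. The stationary model
with local coupling $f$ asks for a value function $u$ of zero mean, a
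probability density $m$ and a constant $\lambda$ such that
\begin{equation}\label{mfg}
-\nu\Delta u+\tfrac1{q'}|\nabla u|^{q'}-\lambda=f(x,m),\qquad
-\nu\Delta m-\operatorname{div}\big(m|\nabla u|^{q'-2}\nabla u\big)=0
\qquad\text{in }\TT^2.
\end{equation}
With $F(x,s):=\int_0^sf(x,s')\dd s'$, these equations formally express the
optimality of $m$ and of a flux $w$ in the problem
\begin{equation}\label{cont}
\inf_{(m,w)}\int_{\TT^2}\Big[\frac{|w|^q}{q\,m^{q-1}}+F(x,m)\Big]\dd x
\quad\text{s.t.}\quad -\nu\Delta m+\operatorname{div}w=0,\quad
\int_{\TT^2}m\dd x=1,\quad m\geq0.
\end{equation}
Hard congestion is modelled by a further constraint $m\leq d$, which adds a
pressure $p$ to the first equation in \eqref{mfg} (see \cite{MS}).

Achdou and Capuzzo-Dolcetta \cite{AC} discretized \eqref{mfg} by upwind finite
differences and solved the scheme with Brouwer's theorem. Following the
treatment of the planning problem in \cite{ACC}, Brice\~no-Arias, Kalise and
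Silva \cite{BKS} discretized \eqref{cont} instead. Their main theorem
\cite[Theorem 2.1]{BKS}, on which their numerical methods rest, states that
the discrete problems have minimizers and that every minimizer yields a
solution of the scheme. It allows $\nu=0$, density constraints and
non-monotone couplings. The difficulty is that the kinetic cost is singular at
$m=0$ and that upwinding confines $w$ to a cone. The proof in \cite{BKS}
computes the conjugate and the subdifferential of this cost, constructs a
strictly feasible point, applies subdifferential sum rules, and solves the
resulting inclusion case by case.

Related results have since been obtained in two ways. For convex problems one
can use Fenchel--Rockafellar duality, as in \cite{AL,BLP}. Alternatively, one
can prove first that the density is positive and then apply a multiplier rule.
This is done in \cite[Theorem 3.1]{BKK}, the shortest argument of this kind
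that we know, and in \cite{CD} for games on graphs. Both papers concern
time-dependent problems with positive viscosity and no upper bound on $m$. In
\cite{BKK} the cone constraint remains, and the flux is recovered from an
inclusion involving its normal cone.

The purpose of this note is to prove the whole of \cite[Theorem 2.1]{BKS} by
differentiating along straight lines. Two observations make this possible.
First, a minimizer has $w=0$ if $\nu=0$ and $m>0$ if $\nu>0$, so the singular
cost never has to be differentiated at $m=0$. Second, a minimizer never sends
mass both ways along an edge, so the cost can be written as a differentiable
function of a flux \emph{of arbitrary sign}. The value function then comes
from the identity $(\ker B)^\perp=\operatorname{Im}B^*$ for the discrete
divergence $B$, and the remaining multipliers from moving mass between two
nodes.

The ingredients have precedents. The positivity argument is that of
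\cite[Corollary 2.2]{BKS}, and it is placed before the optimality conditions
in \cite{BKK}. Cancelling opposite flows is classical in network optimization,
and appears for upwind transport costs in \cite[Corollary 2.8]{EPSS}. Constant
value functions for first order stationary MFG are found in
\cite[Section 2]{AFG} and \cite[Section 2]{EFG}. Our formula for the pressure
is a discrete form of the one in \cite[Lemma 3.3]{MRS}. What we add is their
use to dispense with nonsmooth analysis and multiplier theorems altogether.
None of these results is assumed below.

Section \ref{s:main} is arranged as follows. We recall the scheme in Section
\ref{s:scheme} and the optimization problems in Section \ref{s:problems}. The
theorem is stated and proved in Section \ref{s:proof}.

\section{The discrete MFG system and its variational formulation}
\label{s:main}

\subsection{The upwind scheme}\label{s:scheme}

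Let $\TT_h^2$ be the uniform grid of step $h$ on the torus, where $1/h$ is an
integer, and let $E:=\{e_1,-e_1,e_2,-e_2\}$. We view $(x,e)\in\TT_h^2\times E$
as the \emph{arc} from $x$ to $x+he$; its \emph{opposite} is $(x+he,-e)$. Let
$\M_h$ and $\W_h$ be the Euclidean spaces of real functions on nodes and on
arcs, respectively. For $w\in\W_h$ we write $w(x):=(w(x,e))_{e\in E}\in\RR^4$,
and $|w|\in\M_h$ is the function $x\mapsto|w(x)|$. Inequalities, and the
operations $\xi^+:=\max\{\xi,0\}$ and $\xi^-:=(-\xi)^+$, are understood
componentwise. For $r>1$ and $\xi\in\RR^4$, set $j_r(\xi):=|\xi|^{r-2}\xi$,
with $j_r(0):=0$. Then $j_{q'}$ is the inverse of $j_q$, and
$|j_q(\xi)|^{q'}=|\xi|^q$. We apply $j_r$ to elements of $\W_h$ node by node.

Define the net flux, the divergence and the difference operator by
\begin{gather*}
(Nw)(x,e):=w(x,e)-w(x+he,-e),\qquad
(Bw)(x):=\frac1h\sum_{e\in E}(Nw)(x,e),\\
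(Du)(x,e):=\frac{u(x)-u(x+he)}{h}.
\end{gather*}
Exchanging each arc with its opposite in the scalar products gives $N^*=N$ and
$B^*=D$. The discrete Laplacian, which is symmetric, and the transport
operator are
\[
(\Delta_hu)(x):=\frac1{h^2}\sum_{e\in E}\big(u(x+he)-u(x)\big),\qquad
\T(u,m):=-B\big(m\,j_{q'}((Du)^+)\big).
\]
The scheme of \cite{AC} is
\begin{equation}\label{scheme}
\begin{gathered}
-\nu\Delta_hu+\tfrac1{q'}|(Du)^+|^{q'}-\lambda=f(\cdot,m),\qquad
-\nu\Delta_hm-\T(u,m)=0,\\
\textstyle m\geq0,\qquad h^2\sum_xm(x)=1,\qquad\sum_xu(x)=0.
\end{gathered}
\end{equation}

\begin{remark}
In \cite{BKS}, the flux at the node $x$ is written as
$(w(x,e_1),-w(x,-e_1),w(x,e_2),-w(x,-e_2))$. Under this change of two signs,
the cone $K$ of that paper becomes $\RR_+^4$, its upwind gradient
$\widehat{[D_hu]}$ becomes $(Du)^+$, and its operators $B$ and $\T$ become the
ones above.
\end{remark}

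\subsection{The optimization problems}\label{s:problems}

Let $d\in\M_h$ satisfy $d>0$ and $h^2\sum_xd(x)\geq1$ (in \cite{BKS} the last
inequality is strict). For $(s,\xi)\in\RR\times\RR^4$ set
\[
\hat b(s,\xi):=\begin{cases}
|\xi|^q/(q\,s^{q-1})&\text{if }s>0\text{ and }\xi\geq0,\\
0&\text{if }(s,\xi)=(0,0),\\
+\infty&\text{otherwise,}
\end{cases}
\]
and let $F(x,s):=+\infty$ for $s<0$. The cost is
$J(m,w):=\sum_x\big[\hat b(m(x),w(x))+F(x,m(x))\big]$. We consider the problem
\begin{equation}\tag{$P_h^d$}
\inf_{(m,w)\in\M_h\times\W_h}J(m,w)\quad\text{s.t.}\quad
-\nu\Delta_hm+Bw=0,\quad h^2\sum_xm(x)=1,\quad m\leq d,
\end{equation}
and we call $(P_h)$ the same problem without the constraint $m\leq d$. A pair
is \emph{admissible} if it satisfies the constraints and has finite cost.
Finite cost means that $m\geq0$, $w\geq0$, and $w(x)=0$ whenever $m(x)=0$.

We need two more operations. The \emph{diffusive flux} $(Lm)(x,e):=\nu m(x)/h$
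satisfies $BL=-\nu\Delta_h$, so that the first constraint reads
\begin{equation}\label{circ}
B(w+Lm)=0.
\end{equation}
The \emph{cancellation} of $z\in\W_h$ is $Sz:=(Nz)^+$, that is,
\[
(Sz)(x,e)=z(x,e)-\min\{z(x,e),\,z(x+he,-e)\}.
\]
Since the same amount is subtracted on opposite arcs, $N(Sz)=Nz$. Hence
\begin{equation}\label{cancel}
Sz\geq0\quad\text{and}\quad B(Sz)=Bz\qquad\text{for every }z\in\W_h.
\end{equation}
If $z\geq0$, then $Sz\leq z$, with equality if and only if $z$ vanishes on at
least one arc of each opposite pair.

\subsection{Existence of minimizers and optimality conditions}\label{s:proof}

We begin with the two observations announced in the introduction.

\begin{lemma}\label{lem}
Let $(m,w)$ be an admissible pair of least cost in $(P_h^d)$. Then $Sw=w$.
Moreover, $w=0$ if $\nu=0$, and $m>0$ if $\nu>0$.
\end{lemma}

\begin{proof}
If $0\leq w'\leq w$ and $Bw'=Bw$, then $(m,w')$ is admissible, and it is
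strictly cheaper unless $w'=w$. We may take $w'=Sw$ and, if $\nu=0$, also
$w'=0$.

Let $\nu>0$ and suppose that $m(x)=0$. The nonnegative flux $w+Lm$ vanishes on
the arcs leaving $x$, hence by \eqref{circ} on the arcs entering $x$. Thus
$m=0$ at the neighbours of $x$. The grid being connected, $m\equiv0$, which
contradicts the mass constraint.
\end{proof}

We can now prove the theorem of Brice\~no-Arias, Kalise and Silva.

\begin{theorem}\label{main}
Let $\nu\geq0$.
\begin{enumerate}
\item[\rm(i)] Both $(P_h^d)$ and $(P_h)$ have a solution, and their optimal
values are finite.
\item[\rm(ii)] For every solution $(m,w)$ to $(P_h^d)$ there are
$u,\mu,p\in\M_h$ and $\lambda\in\RR$ such that
\begin{equation}\label{opt}
\begin{gathered}
-\nu\Delta_hu+\tfrac1{q'}|(Du)^+|^{q'}+\mu-p-\lambda=f(\cdot,m),\\
-\nu\Delta_hm-\T(u,m)=0,\\
\textstyle\sum_xu(x)=0,\qquad0\leq m\leq d,\qquad h^2\sum_xm(x)=1,\\
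\mu\geq0,\qquad p\geq0,\qquad m\mu=0,\qquad(d-m)p=0.
\end{gathered}
\end{equation}
\item[\rm(iii)] For every solution $(m,w)$ to $(P_h)$ there are $u,\mu\in\M_h$
and $\lambda\in\RR$ such that \eqref{opt} holds with $p=0$ and without the
conditions involving $d$.
\end{enumerate}
\end{theorem}

\begin{proof}
Admissible densities satisfy $m\leq h^{-2}$. Therefore $(P_h)$ is $(P_h^d)$
with $d\equiv2h^{-2}$, and for this $d$ the condition $(d-m)p=0$ gives $p=0$.
It is thus enough to treat $(P_h^d)$.

\smallskip
\noindent\emph{Proof of assertion} (i). Let $\tilde m:=d/(h^2\sum_xd(x))$. As
$B$ vanishes on constants, $(\tilde m,c-L\tilde m)$ is admissible for a large
constant $c$. Since $F$ is bounded on $\TT_h^2\times[0,h^{-2}]$, the infimum
is finite, and a minimizing sequence of admissible pairs satisfies
$|w^k|^q\leq C(m^k)^{q-1}$ for some $C$. A subsequence converges to a pair
$(m,w)$ which satisfies the same inequality and is therefore admissible. Each
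term of $J$ passes to the limit, except possibly $\hat b$ at the nodes where
$m(x)=0$. At these nodes $\hat b(m(x),w(x))=0\leq\hat b(m^k(x),w^k(x))$. Hence
$(m,w)$ is a minimizer.

\smallskip
\noindent\emph{Proof of assertion} (ii). We shall find $u$ of zero sum such
that
\begin{equation}\label{flux}
w=m\,j_{q'}((Du)^+)
\end{equation}
and such that the residual
$g:=f(\cdot,m)+\nu\Delta_hu-\frac1{q'}|(Du)^+|^{q'}$ satisfies
\begin{equation}\label{order}
g(x)\leq g(y)\qquad\text{whenever }m(x)>0\text{ and }m(y)<d(y).
\end{equation}
This is sufficient. Indeed, \eqref{flux} turns the first constraint of
$(P_h^d)$ into the second equation of \eqref{opt}. Set
\begin{equation}\label{mult}
\lambda:=-\max\{g(x)\;;\;m(x)>0\},\qquad
\mu:=(g+\lambda)^+,\qquad p:=(g+\lambda)^-.
\end{equation}
Then $\mu-p-\lambda=g$, which is the first equation of \eqref{opt}. Moreover,
$\mu=0$ where $m>0$ by the choice of $\lambda$, and $p=0$ where $m<d$ by
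\eqref{order}.

For $x,y$ as in \eqref{order}, we write $\eta:=\mathbf 1_{\{y\}}-\mathbf
1_{\{x\}}$, so that \eqref{order} reads $\langle g,\eta\rangle\geq0$. For
small $t\geq0$, the density $m+t\eta$ has unit mass and lies between $0$ and
$d$.

\smallskip
$\bullet$ \emph{Case $\nu=0$.} By Lemma \ref{lem} we have $w=0$, so $u:=0$
satisfies \eqref{flux}, and $g=f(\cdot,m)$. The pair $(m+t\eta,0)$ is
admissible for small $t\geq0$. The right derivative of its cost at $t=0$ is
$\langle g,\eta\rangle$, which is therefore nonnegative.

\smallskip
$\bullet$ \emph{Case $\nu>0$.} For $n\in\M_h$ with $n>0$, and for $z\in\W_h$
of arbitrary sign, define
\[
\Phi(n,z):=J(n,Sz)
=\sum_x\Big[\frac{|(Nz)^+(x)|^q}{q\,n(x)^{q-1}}+F(x,n(x))\Big].
\]
By Lemma \ref{lem} we have $m>0$ and $\Phi(m,w)=J(m,w)$. By \eqref{cancel},
the pair $(n,Sz)$ is admissible as soon as
\begin{equation}\label{free}
\textstyle B(z+Ln)=0,\qquad h^2\sum_xn(x)=1,\qquad0<n\leq d.
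\end{equation}
Thus $(m,w)$ minimizes $\Phi$ subject to \eqref{free}. The function
$\xi\mapsto|\xi^+|^q/q$ is differentiable on $\RR^4$ with gradient
$j_q(\xi^+)$. This follows from the chain rule applied to $|\xi^+|^2$ when
$\xi^+\neq0$, and from $|(\xi+\xi')^+|^q\leq|\xi'|^q$ when $\xi^+=0$. Hence
$\Phi$ is differentiable. Setting $a:=j_q(w/m)$ and using $(Nw)^+=w$ and
$N^*=N$, we get
\[
\nabla_n\Phi(m,w)=f(\cdot,m)-\tfrac1{q'}|a|^{q'},\qquad
\nabla_z\Phi(m,w)=Na.
\]

Adding an element of $\ker B$ to $w$ preserves \eqref{free}. Therefore
$Na\in(\ker B)^\perp=\operatorname{Im}D$, that is, $Na=Du$ for some
$u\in\M_h$. Subtracting a constant, we may assume that $u$ has zero sum. Now
$a\geq0$ vanishes on the same arcs as $w$, so $Sw=w$ implies $Sa=a$. Hence
\[
j_q(w/m)=a=(Na)^+=(Du)^+,
\]
which is \eqref{flux}. Finally, $(m+t\eta,w-tL\eta)$ satisfies \eqref{free}
for small $t\geq0$. Differentiating $\Phi$ along this line at $t=0$, and using
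$\langle Du,L\eta\rangle=\langle u,BL\eta\rangle
=-\langle\nu\Delta_hu,\eta\rangle$, we obtain
\[
0\leq\big\langle f(\cdot,m)-\tfrac1{q'}|a|^{q'},\eta\big\rangle
-\langle Du,L\eta\rangle=\langle g,\eta\rangle.
\]
This is \eqref{order}, and the proof is complete.
\end{proof}

The existence of solutions to the scheme, first obtained in \cite{AC}, follows
at once.

\begin{corollary}
If $\nu>0$, then $m>0$ and $\mu=0$ in Theorem \ref{main}. In particular,
\eqref{scheme} has a solution. If $\nu=0$, then $w=0$, and one can take $u=0$.
\end{corollary}

\begin{proof}
Combine Lemma \ref{lem} with $m\mu=0$ and with the case $\nu=0$ above.
\end{proof}

\begin{remark}
The proof also covers the singular couplings of \cite[Corollary 2.2 and
Proposition 2.1]{BKS}. Suppose that $f(x,\cdot)$ is only continuous on
$]0,+\infty[$ and that the integral defining $F$ converges at $0$. Then
$F(x,\cdot)$ is still continuous on $[0,+\infty[$, so assertion (i) and the
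case $\nu>0$ are unchanged. Let $\nu=0$ and assume that $f(x,s)\to-\infty$ as
$s\downarrow0$, for every $x$. If $m(y)=0$, the cost of $(m+t\eta,0)$ has
right derivative $-\infty$ at $t=0$, contrary to optimality. Hence $m>0$, and
the case $\nu=0$ is unchanged as well.
\end{remark}

\paragraph{Concluding remarks.} The proof uses neither the monotonicity of $f$
nor a strictly feasible point, and it applies in any dimension after enlarging
$E$ and adjusting the normalization of the mass. It does use that the kinetic
cost increases with each component of the flux, and the case $\nu=0$ uses that
the problem is stationary. We make no claim about Hamiltonians with a drift,
time-dependent problems, or the proximal algorithms studied in the second part
of \cite{BKS}.

\begin{thebibliography}{99}

\bibitem{ACC} Y. Achdou, F. Camilli and I. Capuzzo-Dolcetta. Mean field games:
numerical methods for the planning problem. \emph{SIAM J. Control Optim.},
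50:77--109, 2012.

\bibitem{AC} Y. Achdou and I. Capuzzo-Dolcetta. Mean field games: numerical
methods. \emph{SIAM J. Numer. Anal.}, 48:1136--1162, 2010.

\bibitem{AL} Y. Achdou and M. Lauri\`ere. Mean field games and applications:
numerical aspects. arXiv:2003.04444, 2020.

\bibitem{AFG} N. Almulla, R. Ferreira and D. Gomes. Two numerical approaches
to stationary mean-field games. \emph{Dyn. Games Appl.}, 7:657--682, 2017.

\bibitem{BLP} J. F. Bonnans, P. Lavigne and L. Pfeiffer. Discrete potential
mean field games: duality and numerical resolution. arXiv:2106.07463, 2021.

\bibitem{BKK} L. Brice\~no-Arias, D. Kalise, Z. Kobeissi, M. Lauri\`ere,
\'A. Mateos Gonz\'alez and F. J. Silva. On the implementation of a primal-dual
algorithm for second order time-dependent mean field games with local
couplings. \emph{ESAIM Proc. Surveys}, 65:330--348, 2019. Numbering as in
arXiv:1802.07902.

\bibitem{BKS} L. M. Brice\~no-Arias, D. Kalise and F. J. Silva. Proximal
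methods for stationary mean field games with local couplings. \emph{SIAM J.
Control Optim.}, 56:801--836, 2018. Numbering as in arXiv:1608.07701.

\bibitem{CD} J. Cui and T. Dang. Convergence and variational structure of a
staggered scheme for mean field games with individual noise on graphs.
arXiv:2608.16474, 2026.

\bibitem{EPSS} A. Esposito, F. S. Patacchini, A. Schlichting and
D. Slep\v{c}ev. Nonlocal-interaction equation on graphs: gradient flow
structure and continuum limit. arXiv:1912.09834, 2019.

\bibitem{EFG} D. Evangelista, R. Ferreira, D. A. Gomes, L. Nurbekyan and
V. Voskanyan. First-order, stationary mean-field games with congestion.
arXiv:1710.01566, 2017.

\bibitem{HMC} M. Huang, R. P. Malham\'e and P. E. Caines. Large population
stochastic dynamic games: closed-loop McKean--Vlasov systems and the Nash
certainty equivalence principle. \emph{Commun. Inf. Syst.}, 6:221--251, 2006.

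\bibitem{LL} J.-M. Lasry and P.-L. Lions. Mean field games. \emph{Jpn. J.
Math.}, 2:229--260, 2007.

\bibitem{MRS} B. Maury, A. Roudneff-Chupin and F. Santambrogio. A macroscopic
crowd motion model of gradient flow type. arXiv:1002.0686, 2010.

\bibitem{MS} A. R. M\'esz\'aros and F. J. Silva. A variational approach to
second order mean field games with density constraints: the stationary case.
\emph{J. Math. Pures Appl.}, 104:1135--1159, 2015.

\end{thebibliography}
\end{document}
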